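\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Worst-Case Accuracy of Mean-Field Models for Quadratic Neurons\\ with Heterogeneous Spike Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spike thresholds can be measured cell by cell, which makes them a natural source of heterogeneity in mean-field models.
We determine how accurate such models can be.
We consider an infinite population of Izhikevich neurons with a shared recovery variable, peak and reset at infinity, and Lorentzian initial voltages.
A model is any system whose $n$ state variables depend continuously on the input.
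Its error is the largest error in the Kuramoto order parameter over all times, all input currents, and all nonnegative input conductances.
For every threshold density, we prove that no model is exact, and that the smallest attainable error converges, as $n\to\infty$, to the fraction of neurons whose threshold lies below the resting potential.

For Lorentzian thresholds centered above rest, the equations of Gast, Solla, and Kennedy are within a factor of four of this limit.
For a Lorentzian truncated to a bounded interval above rest, we derive equations that reach error $\epsilon$ with $O(\log^2(1/\epsilon))$ variables, and we prove that this order is optimal.
Under bounded inputs, they approximate the synaptic activation at the same rate.
\end{abstract}

\maketitle

\section{Low-dimensional dynamics of neurons with different thresholds}

Models of neural circuits replace each population of cells by a few variables.
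For quadratic integrate-and-fire neurons with Lorentzian background currents, this replacement is exact under arbitrary time-dependent input \cite{oa,luke,mpr}.
The reason is that the state of the population is analytic in the background current on a complex half-plane, so that the population average reduces to one residue.
Other distributions of additive parameters have been treated by rational approximation \cite{skardal,pyragas,campa,pietras}.

Gast, Solla, and Kennedy applied this method to Izhikevich (IK) neurons \cite{izh,chen} that differ in their spike thresholds \cite{gsk}.
They found good agreement with simulations, and the model has since been used to study how heterogeneity shapes computation \cite{pnas}.
Its most recent form fits mixtures of Lorentzians to recorded thresholds, and switches between poles according to the sign of the mean voltage relative to rest \cite{lmmf}.
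However, a threshold multiplies the membrane potential, and the half-plane argument does not carry over.
We know of no error bound for these equations, and of no result on what a larger model could achieve.

In this article we answer both questions for the worst case over inputs, assuming a shared recovery variable and peak and reset at infinity.
The answer turns on a constraint noted in \cite{gsk}: real thresholds lie above the resting potential, while a Lorentzian places some below it.
We show that (a) neurons with thresholds above rest collectively forget their past and can be described to any accuracy by finitely many equations, (b) neurons with thresholds below rest retain their past in a form that current and conductance inputs can recover, and (c) a truncated Lorentzian requires a number of variables of order $\log^2(1/\epsilon)$ for error $\epsilon$.
Truncation was examined in \cite{gsk} as a source of error.
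It turns out that removing the tail below rest is exactly what an arbitrarily accurate theory needs.

The proofs draw on Weyl's theory of second-order equations \cite{cl}, sinc quadrature \cite{stenger,tw}, and Hankel operators \cite{peller}.
The use of the Borsuk--Ulam theorem for lower bounds comes from nonlinear approximation theory \cite{dhm}.
Part (b) is an ensemble controllability theorem in the sense of Li and Khaneja \cite{lk}, and it resembles the spin echo \cite{hahn}.
Control of finitely many theta neurons was studied in \cite{ldr}.

\section{Mean-field models of populations with distributed thresholds}

\subsection{The spiking population}

We consider the network of \cite{gsk} with a shared recovery variable,
\begin{align}
C_m\dot v_i&=k(v_i-v_r)(v_i-v_{\theta,i})-u+I+gs(E-v_i),\nonumber\\
\tau_u\dot u&=-u+b(v-v_r)+\tau_u\kappa r,\label{eq:net}\\
\tau_s\dot s&=-s+\tau_sJr.\nonumber
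\end{align}
Here $v$ is the mean voltage and $r$ the firing rate.
A neuron spikes at $+\infty$ and is reset to $-\infty$.
We put $w=v_i-v_r$ and $\theta=v_{\theta,i}-v_r$, fix a unit of voltage, and rescale time by $k/C_m$.
Each neuron then obeys
\begin{equation}
\dot w=w^2-(\theta+G(t))\,w+F(t),\label{eq:w}
\end{equation}
with $G=gs/k\ge0$ and $F=[I-u+gs(E-v_r)]/k$.
A population model that serves as a component of larger circuits must respond correctly to whatever those circuits supply.
We therefore call any piecewise continuous pair $(F,G)$ with $G\ge0$ an \emph{input}.

Let $\theta$ have a probability density $p$.
The fraction of neurons with threshold below rest is
\begin{equation}
m=\int_{-\infty}^0p(\theta)\,d\theta .
\end{equation}
Initially, $w$ is independent of $\theta$ and Lorentzian, with center $\Re z_0$ and half-width $\Im z_0>0$.
The flow of Eq.~\eqref{eq:w} consists of M\"obius maps, so $w$ remains Lorentzian for each $\theta$ \cite{mms,mpr}.
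Its complex parameter $z(t,\theta)$ lies in the upper half-plane $\HH$ and also solves Eq.~\eqref{eq:w}.
The shifted variable $\xi=z-\theta/2$ satisfies
\begin{equation}
\dot\xi=\xi^2-G\xi+q,\qquad q=F-\frac{\theta^2}{4}-\frac{G\theta}{2}.\label{eq:xi}
\end{equation}

A neuron has the usual phase $\varphi=2\arctan(w-\theta/2)$.
At fixed $\theta$, the mean of $e^{il\varphi}$ for $l\ge0$ is $Z^l$, where
\begin{equation}
Z=Z(\xi)=\frac{i-\xi}{i+\xi}.
\end{equation}
The Kuramoto order parameter and the firing rate are
\begin{equation}
R(t)=\int Z\,p\,d\theta,\qquad r(t)=\frac1\pi\int\Im z\;p\,d\theta .
\end{equation}
We normalize the synaptic activation produced by the population as $s(t)=\int_0^te^{-(t-t')/\tau}r(t')\,dt'$, with $\tau>0$ fixed.
It is finite because $q\le F+G^2/4$ bounds the spike counts uniformly in $\theta$.

\subsection{The accuracy of a mean-field model}

An \emph{$n$-variable model} assigns to each input a state $y(t)\in\RR^n$ and an output $\hat R(t)$, subject to two conditions.
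\begin{enumerate}
\item The state $y(t_0)$ is a function of the input before $t_0$, continuous in the supremum norm.
\item For $t>t_0$, the output $\hat R(t)$ is determined by $t_0$, $t$, $y(t_0)$, and the input on $[t_0,t]$.
\end{enumerate}
This includes every globally solvable system of $n$ differential equations that is locally Lipschitz in state and input, with any readout.
We define
\begin{equation}
\epsilon_n=\inf_{\text{models}}\ \sup_{\text{inputs},\ t>0}|R(t)-\hat R(t)|.
\end{equation}
The number $\epsilon_n^s(M)$ is defined in the same way for the output $s$ and inputs with $|F|,G\le M$.

\begin{theorem}\label{th:floor}
For every threshold density $p$, we have $\epsilon_n>0$ and $\epsilon_n\ge m$ for all $n$, and
\begin{equation}
\lim_{n\to\infty}\epsilon_n=m .
\end{equation}
Moreover, $\epsilon^s_n(\infty)\ge m/4$ for all $n$.
\end{theorem}

We call $p$ \emph{piecewise analytic} if its support is a finite union of compact intervals, inside each of which $p$ agrees with a function analytic near that interval.
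Truncated Lorentzians, truncated Gaussians, and histograms are examples.

\begin{theorem}\label{th:rate}
Let $p$ be piecewise analytic with support in $[0,\theta_+]$, and let $\theta_+^2/4<M<\infty$.
There are $C,c>0$ such that
\begin{equation}
\epsilon_n,\ \epsilon_n^s(M)\le Ce^{-c\sqrt n},
\end{equation}
and Eqs.~\eqref{eq:mf} and \eqref{eq:out} below achieve these bounds.
If $p$ has a nonzero left limit at $\theta_+$, then for all large $n$
\begin{equation}
\epsilon_n,\ \epsilon_n^s(M)\ge e^{-90\sqrt n}.
\end{equation}
\end{theorem}

Our lower bounds all use the following lemma.
We write $\mathbb S^n$ for the unit sphere of vectors $a=(a_0,\dots,a_n)$.

\begin{lemma}\label{le:bu}
Let inputs on $[0,t_0)$ depend continuously on $a\in\mathbb S^n$.
Suppose that, for each $a$, the inputs for $a$ and $-a$ have a common continuation under which the true outputs differ by at least $2\eta$ at some time after $t_0$.
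Then every $n$-variable model has error at least $\eta$.
\end{lemma}

\begin{proof}
By the Borsuk--Ulam theorem, the continuous map $a\mapsto y(t_0)\in\RR^n$ takes the same value at some pair $\pm a$.
The model makes the same prediction for both continuations.
\end{proof}

\section{Mean-field equations for thresholds above rest}

\subsection{Continuation to complex thresholds}

The half-plane of the usual argument is replaced here by the quadrant
\begin{equation}
Q=\{\theta\in\mathbb C:\ \Re\theta>0,\ \Im\theta<0\}.
\end{equation}
Put $\rho(\theta)=|\Re\theta\,\Im\theta|$.
Since $G\ge0$, we have on $\overline Q$
\begin{equation}
\Im q=-\tfrac12\Im\theta\,(\Re\theta+G)\ge\tfrac12\rho(\theta).\label{eq:sign}
\end{equation}

\begin{lemma}\label{le:hol}
For $\theta\in\overline Q$ and any input, the flow of Eq.~\eqref{eq:xi} maps $\HH$ into $\HH$ for all forward times.
Thus $Z(t,\theta)$ is holomorphic in $Q$, continuous on $\overline Q$, and bounded by one.
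If $|F|,G,|\theta|\le M$, then $S(t,\theta)=\int_0^te^{-(t-t')/\tau}z(t',\theta)\,dt'$ satisfies
\begin{equation}
|S(t,\theta)|\le A\log(2+1/\rho(\theta)),\label{eq:log}
\end{equation}
where $A$ depends only on $M$, $\tau$, and $z_0$.
\end{lemma}

\begin{proof}
Write $\xi=-\dot\psi/\psi$, where $\ddot\psi+G\dot\psi+q\psi=0$ and $\psi(0)=1$.
The quantity $V=-\Im(\dot\psi\bar\psi)=|\psi|^2\Im\xi$ obeys
\begin{equation}
\dot V=-GV+|\psi|^2\Im q.\label{eq:V}
\end{equation}
By Eq.~\eqref{eq:sign}, $V$ stays positive.
Hence $\psi\ne0$ and $\xi\in\HH$.
Our initial value $z_0-\theta/2$ lies in $\HH$, and $\psi$ is entire in $\theta$.
This proves the first two claims.

Now let the coefficients be bounded, and put $N=|\psi|^2+|\dot\psi|^2$.
For $0\le t'\le1\le t$ we have
\[
\psi(t-t')=\psi(t)-t'\dot\psi(t)+O\big(t'^2\sqrt{N(t)}\big).
\]
Integration over a short range of $t'$ gives $\int_{t-1}^t|\psi|^2\ge cN(t)$.
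Equation~\eqref{eq:V} then gives $V(t)\ge c\rho N(t)$ for $t\ge1$.
For $t\le1$ it gives $V(t)\ge e^{-M}\Im z_0\ge cN(t)$.
Since $V/N=\Im\xi/(1+|\xi|^2)$, we obtain $|\xi|\le C(1+1/\rho)$ at all times.
Finally,
\[
\xi=\frac{d}{dt}\log(\xi+i)+i+G-\frac{q-1+iG}{\xi+i},
\]
and $|\xi+i|\ge1$.
An integration by parts yields Eq.~\eqref{eq:log}.
\end{proof}

\subsection{Construction of the reduced equations}

The average over real thresholds can now be replaced by a finite sum over complex ones.

\begin{lemma}\label{le:quad}
Let $f$ denote a function holomorphic in $Q$ and continuous on $\overline Q$.

(a) Let $\chi$ be analytic near $[\alpha,\beta]\subset[0,\infty)$.
For each $N\ge1$ there are $2N+1$ nodes $\theta_j\in Q$ and weights $c_j\in\mathbb C$ with
\[
\Big|\int_\alpha^\beta f\chi\,d\theta-\sum_jc_jf(\theta_j)\Big|\le CAe^{-c\sqrt N}
\]
whenever $|f|\le A\log(2+1/\rho)$ for $|\theta|\le\beta$.
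The constants $C,c>0$ depend only on $\chi$, $\alpha$, and $\beta$.

(b) For $\chi\in L^1(0,\infty)$ and $\eta>0$, there are finitely many nodes in $Q$ and weights that give $\int_0^\infty f\chi\,d\theta$ to within $\eta$ for every $f$ with $|f|\le1$.
\end{lemma}

\begin{proof}
Substitute $\theta(y)=(\alpha+\beta e^y)/(1+e^y)$.
For small $\delta>0$, the strip $-3\delta\le\Im y<0$ is mapped to a thin lens in $Q$ on which $\chi$ is analytic and $|\theta|\le\beta$.
In the strip, $|\theta'(y)|\le Ce^{-|\Re y|}$.
By Cauchy's theorem we may integrate along $\Im y=-2\delta$.
Within distance $\delta$ of this line we have $\rho\ge ce^{-2|\Re y|}$, so the integrand is bounded by $CA(1+|\Re y|)e^{-|\Re y|}$.

For a holomorphic integrand with this bound on a strip of half-width $\delta$, the trapezoidal rule with step $h\le1$ has error $O(Ae^{-2\pi\delta/h})$ \cite{stenger,tw}.
Keeping only the terms $|j|\le N$ adds $O(A(1+Nh)e^{-Nh})$.
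Part (a) follows with $h=N^{-1/2}$ and
\begin{equation}
\theta_j=\theta(jh-2i\delta),\quad c_j=h\,\chi(\theta_j)\,\theta'(jh-2i\delta).\label{eq:nodes}
\end{equation}
For (b), approximate $\chi$ in $L^1$ by a step function and apply (a) to each step.
\end{proof}

We apply the lemma to the restriction of $p$ to $\theta>0$.
The mean-field equations are
\begin{equation}
\dot z_j=z_j^2-(\theta_j+G)z_j+F,\qquad z_j(0)=z_0,\label{eq:mf}
\end{equation}
with the readouts
\begin{equation}
\begin{split}
\hat R&=\sum_jc_jZ(z_j-\theta_j/2),\\
\hat v-v_r+i\pi\hat r&=\sum_jc_jz_j,\qquad \dot{\hat s}=-\hat s/\tau+\hat r.
\end{split}\label{eq:out}
\end{equation}
By Lemma~\ref{le:hol}, their solutions exist for all times.
The nodes and weights do not depend on the input.

Lemma~\ref{le:quad}(a), applied to $f=Z(t,\cdot)$ and $f=S(t,\cdot)$ on each analytic piece of $p$, proves the upper bounds of Theorem~\ref{th:rate}.
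For a general density, the neurons with $\theta<0$ contribute at most $m$ to $R$.
Lemma~\ref{le:quad}(b) therefore gives $\limsup\epsilon_n\le m$.

For densities as in Theorem~\ref{th:rate}, the reduction also applies to the recurrent network \eqref{eq:net}.
Compute $\hat s$ and $\hat u$ from $\hat r$ and $\hat v$, and feed them back into $F$ and $G$, using $\max(\hat s,0)$ in $G$.
Both feedback variables are real-linear functions of filters of the form $S$, apart from their decaying initial values.
As long as the resulting inputs stay bounded by $M$, they therefore differ by $O(e^{-c\sqrt n})$, uniformly in time, from the values that the spiking population produces under those inputs.
The exact network is a locally Lipschitz differential equation for $(z,s,u)\in C([0,\theta_+])\times\RR^2$.
By Gronwall's inequality, $(\hat s,\hat u)$ converges to $(s,u)$ at the same rate on each compact interval of existence, with a constant that depends on the interval.

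\subsection{Loss of memory}

We call a state $\xi(\theta)$ \emph{admissible} if $Z$ is continuous on $\overline Q$ and is holomorphic with $|Z|<1$ in $Q$.
Every state reached by our population is admissible.
A real value of $\xi$ represents a point mass.

\begin{lemma}\label{le:forget}
Let $O(\varphi,\theta)$ be bounded and continuous, let $F_0\in\RR$, and let $\eta>0$.
The following holds for all large $T$.
If any two admissible states receive the input $(F_0,0)$ for a time $T$, and then any common input, the integrals of $O$ over their neurons with $\theta>0$ differ by at most $\eta$ at all later times.
\end{lemma}

\begin{proof}
On a compact range of $\theta$, approximate $O$ uniformly by a trigonometric polynomial in $\varphi$.
It then suffices to treat $\int_0^\infty Z^l\chi\,d\theta$ with $\chi\in L^1$.
By Lemma~\ref{le:quad}(b), it suffices to compare the states at finitely many nodes in $Q$.

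At a node, $\Im q>0$.
The flow $\dot\xi=\xi^2+q$ has the attracting fixed point $i\sqrt q\in\HH$, and its repelling point lies in the open lower half-plane.
It thus contracts all of $\HH$ uniformly to $i\sqrt q$.
For large $T$, the two states are close in the hyperbolic metric of $\HH$.
By Lemma~\ref{le:hol} and the Schwarz--Pick lemma, no later input increases their distance.
\end{proof}

\section{Mean-field effects of thresholds below rest}

\subsection{Reversal of dephasing}

Below rest, the two common inputs can address all thresholds independently.
We write $\Gamma=PSL(2,\RR)$ for the group of M\"obius maps of $\HH$.

\begin{proposition}\label{pr:control}
Let $K\subset(-\infty,0)$ be a compact interval.
Every continuous map $K\to\Gamma$ is a uniform limit of flow maps of Eq.~\eqref{eq:xi} under piecewise constant inputs.
\end{proposition}

\begin{proof}
Put $x=-\theta>0$.
We identify the Lie algebra of $\Gamma$ with the vector fields that are real polynomials of degree at most two in $\xi$.
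A constant input gives the field
\begin{equation}
\xi^2-x^2/4+F+G(x/2-\xi).\label{eq:field}
\end{equation}
Let $\Sigma$ be the closure of the set of flow maps in $C(K,\Gamma)$.
It is a semigroup.
As in geometric control theory \cite{jurdjevic}, let $W$ be the set of fields $X$, continuous in $x$, with $\exp(tX)\in\Sigma$ for all $t\ge0$.
By the Trotter formula, $W$ is a closed convex cone.
If $\pm X\in W$, then $W$ is invariant under conjugation by $\exp(tX)$.

\emph{Step 1: elementary fields.}
Large $|F|$ or $G$ in Eq.~\eqref{eq:field} shows that $W$ contains $\pm1$ and $x/2-\xi$.
It also contains $\xi^2-x^2/4$.
Conjugating this by a translation and subtracting a constant gives $\xi^2+2\lambda\xi-x^2/4\in W$ for all real $\lambda$.
Hence $\pm\xi\in W$, and so $x\in W$.
Conjugation by dilations gives $\lambda\xi^2-x^2/(4\lambda)\in W$ for $\lambda>0$.
Hence $\xi^2\in W$ and $-x^2\in W$.
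The flow of $1+\xi^2$ is periodic, so $-(1+\xi^2)\in W$.
Thus $W$ contains all fields independent of $x$, and is invariant under conjugation by $\Gamma$.
Conjugating $x$ by $\xi\mapsto-1/\xi$ gives $x\xi^2\in W$.

\emph{Step 2: opposite rotations.}
Let $\Rot(\Phi)$ be the map $Z\mapsto e^{i\Phi}Z$, which is the flow of $1+\xi^2$ for time $\Phi/2$.
Let $D_\lambda$ be the dilation $\xi\mapsto\lambda\xi$.
For $0\le c<\min_Kx$, Step 1 shows that $W$ contains
\[
X_c^+=(x+c)\xi^2+x-c,\qquad X_c^-=-\xi^2-x^2+c^2 .
\]
Put $\Omega_c=\sqrt{x^2-c^2}$.
The flow of $X^+_c$ is $\Rot(2t\Omega_c)$ conjugated by a dilation with factor $\sqrt{(x-c)/(x+c)}$.
The flow of $X_c^-$ is $\Rot(-2t\Omega_c)$ conjugated by $D_{\Omega_c}$.
As $c\to0$, therefore,
\begin{equation}
\begin{split}
\exp(tX_c^+)&=\Rot(2t\Omega_c)+O(c),\\
D_x^{-1}\exp(tX_c^-)D_x&=\Rot(-2t\Omega_c)+O(c).
\end{split}\label{eq:rot}
\end{equation}
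These errors are matrix norms.
They are uniform on $K$ and in $t\ge0$, because rotations form a compact group.

\emph{Step 3: moving the center of rotation.}
We remove the factors $D_x$ by a slow ramp.
For $0\le t\le T$, put $\lambda(t)=(1-t/T+x^2t/T)^{1/2}$.
The fields $-\xi^2-\lambda(t)^2$ lie in $W$, so their time-dependent flow lies in $\Sigma$.
The variable $\xi'=\xi/\lambda$ obeys
\[
\dot\xi'=-\lambda(1+\xi'^2)-(\dot\lambda/\lambda)\xi'.
\]
Factor out the rotation generated by the first term.
The remaining matrix solves $\dot U=BU$, where
\[
B=(\dot\lambda/\lambda)(B_1\cos\vartheta+B_2\sin\vartheta),\qquad\dot\vartheta=2\lambda,
\]
with constant matrices $B_1,B_2$.
We have $\int_0^T\|B\|=O(1)$, so $U$ is bounded.
Since $\dot\lambda=O(1/T)$ and $\ddot\lambda=O(1/T^2)$, integration by parts gives $\mathcal B(t):=\int_0^tB=O(1/T)$.
Hence
\[
U(T)-1=\mathcal B(T)U(T)-\int_0^T\mathcal BBU\,dt=O(1/T).
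\]
This ramp and the ramp run backward show that $\Sigma$ contains
\begin{equation}
D_x\Rot(\Phi_1)U_1\quad\text{and}\quad\Rot(\Phi_2)U_2D_x^{-1}.\label{eq:ramps}
\end{equation}
Here $U_1,U_2=1+O(1/T)$, and $\Phi_1,\Phi_2$ are continuous functions of $x$ that depend on $T$.

\emph{Step 4: arbitrary phases.}
Let $\Phi\in C(K,\RR)$, and fix a large $T$.
The $l$th derivative of $\Omega_c$ with respect to $c^2$ at $c=0$ is a nonzero multiple of $x^{1-2l}$.
By the Weierstrass theorem, these functions span a dense subspace of $C(K,\RR)$.
Approximate $\Phi-\Phi_1-\Phi_2$ by a combination of the first $N$ of them.
With $N$ fixed, replace the derivatives by finite differences.
This gives an approximation $2\sum_{j=1}^Nt_j\Omega_{c_j}$ with real $t_j$, in which $\sum_jc_j$ is as small as we wish.

Now apply $X^+_{c_j}$ for time $t_j$ whenever $t_j>0$.
Then apply the first ramp, then $X^-_{c_j}$ for time $-t_j$ whenever $t_j<0$, and then the second ramp.
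By Eqs.~\eqref{eq:rot} and \eqref{eq:ramps}, the result is
\[
\Rot\Big(\Phi_1+\Phi_2+2\sum_jt_j\Omega_{c_j}\Big)+O\Big(\frac1T+\sum_jc_j\Big).
\]
Hence $\Rot(\Phi)\in\Sigma$.

\emph{Step 5: arbitrary maps.}
By Step 4, $\Phi(x)(1+\xi^2)\in W$ for every continuous real $\Phi$.
The conjugates of $1+\xi^2$ span the Lie algebra, so $W$ contains every continuous field.
By the Iwasawa decomposition, a continuous map from an interval to $\Gamma$ is a product of a rotation, a dilation, and a translation with continuous real parameters.
It therefore lies in $\Sigma$.
\end{proof}

\subsection{The error floor}

We now prove that $\epsilon_n\ge m$.
The input will write a vector $a\in\mathbb S^n$ into the population, wait until the neurons above rest have forgotten it, and read it out from the neurons below rest.

Let $m>0$, and let $\eta>0$ be small.
Choose a compact interval $K\subset(-\infty,0)$ of mass at least $m-\eta$.
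Put $P_a(x)=\sum_{j=0}^na_jx^j$.
There is $\delta>0$ such that
\[
K_a=\{\theta\in K:\ |P_a(-\theta)|\ge\delta\}
\]
has mass at least $m-2\eta$ for every $a\in\mathbb S^n$.
Otherwise, compactness would give a nonzero polynomial that vanishes on a set of positive measure.

\emph{Writing.}
For $L>0$, the translation $\xi\mapsto\xi+LP_a(x)$ is the product over $j$ of the translations by $La_j$, each conjugated by $D_{x^j}$.
By Proposition~\ref{pr:control}, the maps $D_{x^j}^{\pm1}$ are approximated on $K$ by fixed inputs.
A translation by $La_j$ is approximated by a pulse $F=La_j/h$ of short duration $h$.
These inputs have fixed switching times and depend continuously on $a$.

On $K$, the states written by $a$ and $-a$ are close to $z_0-\theta/2\pm LP_a$.
Let $\ell(\theta)$ be their hyperbolic distance.
Taking $L$ large, and then the approximations fine enough, we get $\tanh(\ell/4)\ge1-\eta$ on $K_a$ for all $a$.

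\emph{Waiting.}
Apply zero input for the time supplied by Lemma~\ref{le:forget} for $O=e^{i\varphi}$.
Let $t_0$ be the end of this period.
For real $\theta$ the flow is a hyperbolic isometry, so $\ell$ is unchanged.

\emph{Reading.}
Fix $a$.
For $\theta\in K_a$, a unique element of $\Gamma$ sends the two states to $Z=\pm\tanh(\ell/4)$, and it depends continuously on $\theta$.
Since $K_a$ is a finite union of closed intervals and $\Gamma$ is path connected, this family extends continuously to $K$.
Proposition~\ref{pr:control} gives a common continuation after which $\Re Z$ differs by at least $2(1-2\eta)$ on $K_a$.

The other neurons below rest contribute at most $4\eta$ to the difference of the order parameters.
Those above rest contribute at most $\eta$.
The difference is thus at least $2(1-2\eta)(m-2\eta)-5\eta$.
Lemma~\ref{le:bu} and $\eta\to0$ give $\epsilon_n\ge m$.
With the upper bound of the previous section, this proves $\epsilon_n\to m$.

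The same experiment applies to $s$.
Under zero input, each neuron spikes at most once.
Let $\beta$ be the tent function of height one on $[0,2h]$.
Let $O(\varphi,\theta)$ be $\beta$ evaluated at the time to the spike, or zero if there is no spike.
This function is continuous, and we use it in the waiting step.
In the reading step, compose with a fixed continuous family in $\Gamma$ that sends $Z=1$ to the voltage that spikes after time $h$, and $Z=-1$ to $w=0$.
Then apply zero input, and count time from that moment.
As $\eta\to0$, the two values of
\[
\int r\beta\,dt=\int s\,(\beta/\tau-\dot\beta)\,dt
\]
differ by $m-o(1)$.
Since $\|\beta/\tau-\dot\beta\|_1\le2+h/\tau$, Lemma~\ref{le:bu} and $h\to0$ give $\epsilon^s_n(\infty)\ge m/4$.

\subsection{Accuracy of the Lorentzian equations}

Let $p$ be Lorentzian with center $\bar\theta>0$ and half-width $\Delta$, so that
\begin{equation}
m=\pi^{-1}\arctan(\Delta/\bar\theta).
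\end{equation}
In our units, the equations for $v$ and $r$ derived in \cite{gsk}, with a fixed pole, are the real and imaginary parts of
\begin{equation}
\dot z_*=z_*^2-(\theta_*+G)z_*+F,\qquad\theta_*=\bar\theta-i\Delta,\label{eq:gsk}
\end{equation}
where $z_*=v-v_r+i\pi r$.
This is Eq.~\eqref{eq:mf} with a single node.
We take $z_*(0)=z_0$ and $\hat R=Z(z_*-\theta_*/2)$.

\begin{theorem}\label{th:gsk}
For Lorentzian thresholds with $\bar\theta>0$, Eq.~\eqref{eq:gsk} satisfies $|R-\hat R|\le4m$ for all times and all inputs.
Its error is therefore at most four times that of any model with finitely many variables.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:hol}, $\hat R$ is the average of $Z$ with respect to the harmonic measure of $\partial Q$ seen from $\theta_*$.
By reflection in the imaginary axis, this measure has density $p(\theta)-p(-\theta)$ on the positive real axis.
That part has mass $1-2m$, so the part $\omega$ on the imaginary axis has mass $2m$.
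Hence
\[
R-\hat R=\int_{-\infty}^0\!Zp(\theta)\,d\theta+\int_0^\infty\!Zp(-\theta)\,d\theta-\int\!Z\,d\omega .
\]
The three terms are bounded by $m$, $m$, and $2m$.
The last claim follows from $\epsilon_n\ge m$.
\end{proof}

By linearity, the same result holds for mixtures of Lorentzians centered above rest, with one copy of Eq.~\eqref{eq:gsk} per component.
We make no claim about an upper bound for the variant with pole switching \cite{lmmf}.

\section{The number of variables needed above rest}

\subsection{Absence of an exact reduction}

To complete Theorem~\ref{th:floor}, we show that $\epsilon_n>0$ when $m=0$.
Take $G=0$ and $F=F_0+f(t)$ with $F_0>0$.
For $f=0$ there is an admissible stationary state $\xi_{\rm st}=i\sqrt{F_0-\theta^2/4}$, with $\Re\xi_{\rm st}\le0$.
By Lemma~\ref{le:forget}, after a long period with $f=0$ all later values of $R$ are as close as we wish to those obtained from $\xi_{\rm st}$.
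We may thus start from $\xi_{\rm st}$.
We shift time so that $t_0=0$, and use perturbations $f$ supported in $t<0$.

The deviation $d=\xi-\xi_{\rm st}$ obeys $\dot d=2\xi_{\rm st}d+f+d^2$.
The first two derivatives of $Z$ are bounded on $\overline\HH$.
On a fixed time window, a perturbation $\gamma f$ therefore changes $R$ by $\gamma H*f+O(\gamma^2)$, where
\begin{equation}
H(t)=\int Z'(\xi_{\rm st})\,e^{2\xi_{\rm st}t}\,p\,d\theta\qquad(t\ge0).
\end{equation}

Suppose that $f\mapsto(H*f)|_{t>0}$ had finite rank on continuous real $f$ of compact support.
Then the translates of $H$ would span a finite-dimensional space.
So $H$ would be an exponential polynomial, with a rational Laplace transform.
That transform is
\begin{equation}
\tilde H(\lambda)=\int\frac{Z'(\xi_{\rm st})\,p\,d\theta}{\lambda-2\xi_{\rm st}}.\label{eq:laplace}
\end{equation}
It is the Cauchy transform of a nonzero integrable density on the arc $(-\infty,0]\cup i[0,2\sqrt{F_0}]$.
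The arc has connected complement, and by the Plemelj formula $\tilde H$ jumps across it on a set of positive length.
Thus $\tilde H$ is not rational, and the rank is infinite.

We can therefore choose $f_0,\dots,f_n$ whose responses are linearly independent on a bounded window of positive times.
Lemma~\ref{le:bu}, applied to $\gamma\sum_ja_jf_j$ with small $\gamma$, gives $\epsilon_n>0$.
This completes the proof of Theorem~\ref{th:floor}.

\subsection{The cost of a truncation edge}

We now make this argument quantitative to prove the lower bound of Theorem~\ref{th:rate}.
Choose $F_0\in(\theta_+^2/4,M)$.
Every neuron then fires with angular frequency $\nu=\sqrt{4F_0-\theta^2}$, and $2\xi_{\rm st}=i\nu$.
The lowest frequency is $\nu_0=\nu(\theta_+)>0$.

The variable $Y=(\xi-\xi_{\rm st})/(\xi+\xi_{\rm st})$ lies in the unit disk and obeys
\begin{equation}
\dot Y=i\nu Y+f\,(1-Y)^2/(i\nu).
\end{equation}
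Starting from $Y=0$, we get $|Y|\le4\|f\|_1/\nu_0$.
For small $\|f\|_1$, each output therefore changes by
\begin{equation}
H*f+O(\|f\|_1^2),\label{eq:lin}
\end{equation}
uniformly in time.
For $R$, the kernel is the one above.
For $s$, it is the bounded kernel with
\[
\tilde H(\lambda)=\frac{1}{\pi(\lambda+1/\tau)}\int\frac{\nu\,p\,d\theta}{\lambda^2+\nu^2}.
\]

We may start from $\xi_{\rm st}$ in the case of $s$ as well.
Indeed, the difference in $s$ between two perturbations depends only on $r$ after they begin.
Since $|Y|$ is conserved during the waiting period, the states on any fixed later window stay in a compact subset of $\HH$ that is independent of the waiting time.
On that set, $\xi$ is a uniform limit of polynomials in $Z$, so Lemma~\ref{le:forget} applies to $r$.

The density of $\nu$ vanishes below $\nu_0$, and is analytic and nonzero from the right at $\nu_0$.
For either output and small $\zeta>0$, it follows that
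\begin{equation}
\begin{split}
\tilde H(i\nu_0+\zeta)&=A(\zeta)\log\zeta+B(\zeta),\\
\tilde H(-i\nu_0+\zeta)&=O(|\log\zeta|),
\end{split}\label{eq:edge}
\end{equation}
with $A$ and $B$ analytic at zero and $A(0)\ne0$.

We probe this singularity on $n+1$ time scales.
Put $\zeta_j=\exp(-21\sqrt n-j/\sqrt n)$ for $0\le j\le n$.
For $a\in\mathbb S^n$, define a perturbation and a test function by
\begin{align*}
f_a(t)&=2\cos(\nu_0t)\sum_ja_j\sqrt{\zeta_j}\,e^{\zeta_jt}&&(t<0),\\
e_a(t)&=e^{-i\nu_0t}\sum_ja_j\sqrt{\zeta_j}\,e^{-\zeta_jt}&&(t>0).
\end{align*}
Both have $L^1$ norm at most $e^{12\sqrt n}$ for large $n$.
We evaluate $\mathcal I_a=\int_0^\infty e_a\,(H*f_a)\,dt$ with the identity
\[
\int_0^\infty\!\!\int_0^\infty H(t+t')e^{-\lambda t-\lambda't'}dt\,dt'=\frac{\tilde H(\lambda')-\tilde H(\lambda)}{\lambda-\lambda'}.
\]
Here $\lambda=i\nu_0+\zeta_j$ and $\lambda'=\pm i\nu_0+\zeta_l$, and equal arguments are understood as a limit.
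By Eq.~\eqref{eq:edge}, the quotient is $O(\sqrt n)$ for the minus sign.
For the plus sign it is
\[
-A(0)\,\frac{\log\zeta_j-\log\zeta_l}{\zeta_j-\zeta_l}+O(\sqrt n),
\]
because $(A(\zeta)-A(0))\log\zeta+B(\zeta)$ has derivative $O(|\log\zeta|)$.
With $\phi(\sigma)=\sigma/[2\sinh(\sigma/2)]$, we obtain
\[
\mathcal I_a=-A(0)\sum_{j,l}a_ja_l\,\phi\Big(\frac{j-l}{\sqrt n}\Big)+O\big(n^{3/2}e^{-21\sqrt n}\big).
\]
The Fourier transform of $\phi$ is $\pi^2/\cosh^2(\pi y)$.
The double sum therefore equals
\[
\frac\pi2\int\frac{\big|\sum_ja_je^{ijy/\sqrt n}\big|^2}{\cosh^2(\pi y)}\,dy\ \ge\ e^{-2\pi^2\sqrt n},
\]
where we kept the period $|y|\le\pi\sqrt n$ and used Parseval's identity.
Since $2\pi^2<20$, we have $|\mathcal I_a|\ge2e^{-20\sqrt n}$ for large $n$, uniformly in $a$.

Cut off $f_a$ and $e_a$ at a large finite time, so that $|\mathcal I_a|\ge e^{-20\sqrt n}$ still holds.
Then $|H*f_a|\ge e^{-32\sqrt n}$ somewhere in the positive part of the window.
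Use the perturbations $\gamma f_a$ with $\gamma=e^{-57\sqrt n}$, which respect the bound $M$.
By Eq.~\eqref{eq:lin}, the outputs for $a$ and $-a$ differ there by at least
\[
2e^{-89\sqrt n}-O(e^{-90\sqrt n}).
\]
Lemma~\ref{le:bu} completes the proof of Theorem~\ref{th:rate}.

\section{Conclusion}

We have determined the limiting worst-case accuracy of mean-field models for IK neurons with heterogeneous thresholds, a shared recovery variable, and infinite peak and reset.
In contrast to background currents, thresholds admit no exact finite-dimensional reduction for any density.

We first considered thresholds above rest.
There, the sign of the conductance makes the population state analytic in a quadrant.
This leads to convergent mean-field equations that consist of weighted copies of the model of \cite{gsk}.
Their parameters follow from Eq.~\eqref{eq:nodes} without optimization, also when the density is a measured histogram.
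For truncated Lorentzians, no model achieves a better order of dimension.

We next considered thresholds below rest.
These neurons are controllable as an ensemble, and their fraction is exactly the error in the order parameter that no finite model can remove.
The same fraction bounds the error of the Lorentzian equations up to a factor of four.
For $\bar\theta=20$~mV and $\Delta=0.5$~mV, no model has error below $0.0079$, while Eq.~\eqref{eq:gsk} has error below $0.032$.

The results have three limitations.
First, our proof of the floor uses inputs of unrestricted amplitude, and conductance input is essential to it.
If $G\le G_0$, then $\Im q\ge0$ also holds for $\Re\theta\le-G_0$ and $\Im\theta\ge0$.
The quadrature then works on thin lenses above that part of the axis, and the floor is at most the mass of $(-G_0,0)$.
We have not determined its value under bounded inputs.
Second, the lower bounds concern a population responding to prescribed inputs, and a particular autonomous network may have a simpler description.
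Third, we have not treated finite resets or neuron-specific recovery variables, for which modified neurons with exact reductions have been proposed \cite{cestnik,qsfa}.

\end{document}
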